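\documentclass[12pt]{report}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\load}{\mathit{load}}
\newcommand{\Topt}{T_{opt}}
\newcommand{\Lopt}{L_{opt}}
\newcommand{\Alg}{\mathcal{A}_{LS}}

\title{Makespan Minimization for Fully-Feasible Instances:\\
A Proof without Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Abstract}

Minimizing the makespan on unrelated parallel machines is a basic scheduling
problem. Let $\Topt$ be the optimal makespan, and let $\Lopt$ be the least
average machine load of an optimal schedule. The main theorem of Mordechai's
thesis (2015) gives a polynomial-time algorithm with makespan at most
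$\Topt+\Lopt$ for \emph{fully-feasible} instances, those with no processing time
above $\Topt$. More generally, it gives $\Topt+\Lopt/\varphi$ when every job
takes time at most $\Topt$ on a $\varphi$ fraction of the machines and $\varphi$
is large enough. Its proof combines Shmoys--Tardos rounding with a rebalancing
step based on Hall's theorem.

We give a short proof that uses neither tool and needs no lower bound on
$\varphi$. We write a linear program whose vertices can be rounded by list
scheduling with no increase in makespan. The analysis consists of counting the
nonzero coordinates of a vertex and checking one inequality.

The same inequality shows that, when all processing times are finite, our
schedule has makespan at most $p_{max}+\Lopt$, where $p_{max}$ is the largest
processing time.

\chapter{Introduction}

\section{Scheduling on Unrelated Machines}

Each of $n$ jobs has to be placed on one of $m$ machines, and job $j$ takes time
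$p_{ij}$ on machine $i$. The times of the jobs on a machine add up to its
\emph{load}. We want the largest load, called the \emph{makespan}, to be small.

Write $\Topt$ for the optimal makespan, and $\Lopt$ for the least average load
among the schedules attaining it. Following \cite{M15}, machine $i$ is
\emph{feasible} for job $j$ when $p_{ij}\le\Topt$. The \emph{feasibility
parameter} $\varphi$ is the largest number such that every job has at least
$\varphi m$ feasible machines. Instances with $\varphi=1$ are
\emph{fully-feasible}.

\subsection{Related Work}

\paragraph{Identical and Unrelated Machines.}
On identical machines, Graham's list scheduling \cite{G66} exceeds the average
load by at most the largest processing time $p_{max}$. For unrelated machines,
Lenstra, Shmoys and Tardos \cite{LST90} obtained a $2$-approximation and showed
that ratios below $3/2$ are NP-hard. Their rounding also gives the bound
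$\Topt+p_{max}$. Shmoys and Tardos \cite{ST93} achieved these bounds while
preserving a linear assignment cost.

\paragraph{Fully-Feasible Instances.}
Arad, Mordechai and Shachnai \cite{AMS14} bounded the makespan in terms of the
average load and the fraction of feasible machines. Mordechai
\cite[Chapter~2]{M15} states the result in the form $\Topt+\Lopt/\varphi$,
assuming $\varphi\ge L/T$. Here $T$ and $L$ are the makespan and average load of
a fractional schedule found by two binary searches. Both works use the same
argument, and we know of no other. It first applies the rounding of \cite{ST93},
which cuts the machines into slots and computes a minimum-cost matching of jobs
to slots. Two counting lemmas then verify Hall's condition in a graph between
overloaded and underloaded machines. Finally, jobs are moved along a matching in
this second graph.

\paragraph{Vertices of Assignment Programs.}
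Benders and van Nunen \cite{BN83} showed that a vertex of the generalized
assignment relaxation splits no more jobs than it fills machines. Van Nunen,
Benders and Beulens \cite{NBB83} discuss completing such solutions heuristically,
and how much capacity makes a solution easy to find. Potts \cite{P85} applied a
count of this kind to the makespan problem: he keeps the unsplit jobs and
places the others by enumeration.

Table~\ref{tab} lists the bounds relevant here.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|}
\hline
Makespan & Reference & Assumption\\
\hline\hline
$p_{max}+\Lopt$ & \cite{G66} & identical machines\\ \hline
$\Topt+p_{max}$ & \cite{LST90,ST93} & all $p_{ij}$ finite\\ \hline
$\Topt+\Lopt/\varphi$ & \cite{AMS14,M15} & $\varphi\ge L/T$\\
\hline\hline
$\Topt+\Lopt/\varphi$ & Theorem~\ref{thm:general} & none\\ \hline
$p_{max}+\Lopt$ & Corollary~\ref{cor:pmax} & all $p_{ij}$ finite\\ \hline
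\end{tabular}
\caption{Additive guarantees achievable in polynomial time.}
\label{tab}
\end{table}

\section{Main Results}

In Section~\ref{sec:main} we prove the main theorem of \cite{M15}, both for
fully-feasible instances and in its general form, without the assumption
$\varphi\ge L/T$. Section~\ref{sec:better} sharpens the bound. We do not treat
the separate results of \cite{M15} on parameterization and reoptimization.

The earlier proof solves the relaxation with machine capacity $T$, overshoots it
in the rounding, and then repairs the schedule. We instead let the relaxation
use the \emph{final} makespan as its capacity. At a vertex, each split job can be
charged to its own machine that is filled to this larger capacity. That machine
absorbs enough of the total load to leave room for the job elsewhere, so the
split jobs can be placed greedily.

The vertex count (Lemma~\ref{lem:split}) is that of \cite{BN83}, and we include
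its short proof. The greedy rule is Graham's. The observation that heavy machines
and a small average load force many light machines comes from \cite{AMS14,M15}.
What we add is a linear program for which these ideas suffice, and the inequality
in Lemma~\ref{lem:room}. The only result we use without proof is that linear
programs can be solved in polynomial time.

\chapter{Makespan Minimization by List Scheduling}

\section{Preliminaries}

Processing times are non-negative integers or $\infty$, and every job has at
least one finite time. A \emph{fractional assignment} $x$ has a coordinate
$x_{ij}\ge0$ for each pair with $p_{ij}<\infty$, and satisfies $\sum_i x_{ij}=1$
for each job $j$. All sums range over these pairs. We put
$\load_x(i)=\sum_j p_{ij}x_{ij}$, and identify schedules with $0/1$ assignments.
Job $j$ is \emph{split} if $x_{ij}>0$ for at least two machines $i$.

For $d\in\{1,\dots,m\}$, let $P_d$ be the least value such that every job $j$ has
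at least $d$ machines with $p_{ij}\le P_d$. It is computed by taking the $d$-th
smallest time of each job and maximizing over the jobs. By the definition of
$\varphi$, the number $\varphi m$ is an integer in $\{1,\dots,m\}$, and
\begin{equation}\label{eq:phi}
P_{\varphi m}\le\Topt .
\end{equation}
If $P_1=0$, putting each job on a fastest machine gives makespan $0$. We
therefore assume that $P_d>0$ for all $d$.

We use the following standard fact (see \cite{S86}). If the feasible region of a
rational linear program is nonempty and contains no line, and the optimum is
finite, then an optimal vertex can be found in polynomial time.

\section{Approximation Algorithm for Fully-Feasible and General Instances}
\label{sec:main}

For each $d$ with $P_d<\infty$, define $LP(d)$ in the variables $x\ge0$ and $C$:
\begin{align}
\text{minimize } C \text{ subject to}\qquad
\sum_{i}x_{ij}&=1 && (j=1,\dots,n), \label{lp:job}\\
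\load_x(i)&\le C && (i=1,\dots,m), \label{lp:machine}\\
\sum_{i}\load_x(i)&\le d\,(C-P_d). \label{lp:total}
\end{align}
Every fractional assignment is feasible once $C$ is large enough. Every feasible
point has $0\le x_{ij}\le1$ and, by \eqref{lp:total}, $C\ge P_d$. Hence an
optimal vertex can be found in polynomial time. Given a feasible point $(x,C)$,
call machine $i$ \emph{full} if $\load_x(i)=C$.

\subsection{Approximation Algorithm}

We prove two statements. The first is the case $\varphi=1$ of the second.

\begin{theorem}[\cite{M15}]\label{thm:full}
Given a fully-feasible instance, a schedule of makespan at most $\Topt+\Lopt$ can
be computed in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:general}
Given any instance, a schedule of makespan at most $\Topt+\Lopt/\varphi$ can be
computed in polynomial time, without knowledge of $\Topt$, $\Lopt$ or $\varphi$.
\end{theorem}

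One lemma bounds the number of split jobs, and another finds room for them.

\begin{lemma}\label{lem:split}
A vertex of $LP(d)$ with exactly $k$ full machines has at most $k$ split jobs.
\end{lemma}

\begin{proof}
Let $N$ be the number of variables $x_{ij}$. At a vertex, at least $N+1$
constraints hold with equality. At most $n+k+1$ of these are among
\eqref{lp:job}--\eqref{lp:total}, so at least $N-n-k$ have the form $x_{ij}=0$.
Thus at most $n+k$ of the $x_{ij}$ are positive. Every job accounts for at least
one of them, and every split job for at least two.
\end{proof}

\begin{lemma}\label{lem:room}
Let $(x,C)$ be feasible for $LP(d)$, and let $F$ be its set of full machines.
Remove at most $|F|$ jobs from $x$, with all their fractions. These jobs can be
put back one at a time, in any order, so that each job $j$ goes entirely to a
machine $i\notin F$ that has $p_{ij}\le P_d$ and current load less than $C-P_d$.
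Any such machine may be chosen at each step.
\end{lemma}

\begin{proof}
Write $k=|F|$ and $P=P_d$. By \eqref{lp:total}, the total load outside $F$ is
initially at most $d(C-P)-kC$, and removing jobs does not increase it. When the
turn of job $j$ comes, at most $k-1$ jobs have been put back, each adding at most
$P$. The total load outside $F$ is then at most
\begin{equation}\label{eq:key}
d(C-P)-kC+(k-1)P\;=\;(d-k)(C-P)-P\;<\;(d-k)(C-P).
\end{equation}
Since this load and $C-P$ are non-negative, $d>k$. At least $d-k$ machines
outside $F$ have $p_{ij}\le P$, and by \eqref{eq:key} one of them has load less
than $C-P$.
\end{proof}

\begin{algorithm}[H]
\caption{$\Alg$}
\begin{enumerate}
\item For each $d\in\{1,\dots,m\}$ with $P_d<\infty$, build a schedule $\sigma_d$:
  \begin{enumerate}
  \item Find an optimal vertex $(x,C_d)$ of $LP(d)$. Let $F$ be its set of full
        machines.
  \item Remove the split jobs, and leave every other job where $x$ puts it.
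  \item Put each split job $j$ in turn on a currently least loaded machine among
        those $i\notin F$ with $p_{ij}\le P_d$.
  \end{enumerate}
\item Output the best of the schedules $\sigma_d$.
\end{enumerate}
\end{algorithm}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:general}}]
Fix $d$ with $P_d<\infty$. After Step 1(b) every load is at most $C_d$. By
Lemmas~\ref{lem:split} and~\ref{lem:room}, each insertion in Step 1(c) is
possible, and adds at most $P_d$ to a load below $C_d-P_d$. So $\sigma_d$ has
makespan at most $C_d$.

An optimal schedule of average load $\Lopt$ satisfies \eqref{lp:machine} when
$C\ge\Topt$, and satisfies \eqref{lp:total} when $C\ge P_d+m\Lopt/d$. Therefore
\begin{equation}\label{eq:value}
C_d\;\le\;\max\Bigl\{\Topt,\;P_d+\frac{m}{d}\,\Lopt\Bigr\}.
\end{equation}
For $d=\varphi m$, this is at most $\Topt+\Lopt/\varphi$ by \eqref{eq:phi}.

The algorithm solves at most $m$ linear programs of polynomial size, and rounds
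each solution with $O(mn)$ arithmetic operations. It thus runs in polynomial time.
\end{proof}

For Theorem~\ref{thm:full} only $d=m$ is needed, so the algorithm reduces to one
linear program and one greedy pass.

\begin{remark}
The proof also covers the version in \cite{AMS14}, where target values are given.
Suppose that a fractional assignment $x$ has makespan at most $T$ and average load
at most $L$, and that every job has at least $d=hm$ machines with $p_{ij}\le T$.
Then $(x,\,T+L/h)$ is feasible for $LP(d)$, so $\sigma_d$ has makespan at most
$T+L/h$.
\end{remark}

\begin{remark}
Using the single variable $C$ avoids a difficulty in \cite{M15}. That proof
minimizes the fractional makespan $T$, then the average load $L$ subject to it,
and uses $L\le\Lopt$. This inequality can fail. Take two machines and two jobs,
each with time $3$ on the first machine and $6$ on the second. The instance is
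fully-feasible, with $\Topt=6$ and $\Lopt=3$, but $T=L=4$. The statement in
\cite{M15} is nevertheless correct, by Theorem~\ref{thm:general}.
\end{remark}

\section{A Better Bound for the Same Algorithm}\label{sec:better}

Applying Lemma~\ref{lem:room} to an optimal schedule shows that the term $\Topt$
in \eqref{eq:value} can be dropped.

\begin{theorem}\label{thm:better}
For every $d$ with $P_d<\infty$, the schedule $\sigma_d$ has makespan at most
$P_d+\frac{m}{d}\Lopt$.
\end{theorem}

\begin{corollary}\label{cor:pmax}
Let $p_{max}$ be the largest finite processing time.
\begin{enumerate}
\item If all $p_{ij}$ are finite, the output of $\Alg$ has makespan at most
      $p_{max}+\Lopt$.
\item If $p_{ij}\in\{p_j,\infty\}$ for all $i,j$ (restricted assignment), it has
      makespan at most $p_{max}+\Lopt/\varphi$.
\end{enumerate}
\end{corollary}

The two parts are the cases $d=m$ and $d=\varphi m$ of the theorem. In each case
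$P_d$ is finite, and hence at most $p_{max}$. The second bound already appears in
\cite{AMS14,M15}, where it is reached by a combinatorial algorithm in time
$O(m^2n)$. We do not match that running time.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:better}}]
By \eqref{eq:value}, it suffices to show that $\Topt<P_d+m\Lopt/d$. Suppose not,
and let $x$ be an optimal schedule of average load $\Lopt$. Then $(x,\Topt)$ is
feasible for $LP(d)$. Since $\Topt\ge P_d>0$, each full machine holds a job that
takes positive time on it. Remove one such job from each full machine, and put
these jobs back by Lemma~\ref{lem:room}. The full machines lose load and receive
nothing. Every other machine starts below $\Topt$ and is still below $\Topt$
after each insertion. The new schedule has makespan less than $\Topt$, which is
impossible.
\end{proof}

\chapter{Conclusions and Future Work}

\section{Summary}

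Once constraint \eqref{lp:total} is added to the assignment relaxation, list
scheduling turns every vertex $(x,C)$ into a schedule of makespan at most $C$.
The bound $\Topt+\Lopt/\varphi$ follows, for every $\varphi$, by substituting an
optimal schedule into the program.

\section{Future Work}

Nearly all the work of $\Alg$ goes into solving $LP(d)$. We leave open whether a
comparably simple algorithm achieves Theorem~\ref{thm:full} without linear
programming.

\end{document}
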